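# NEWTON'S METHOD, REGULARLY SMOOTH OPERATORS AND THE GEOMETRY OF THE SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The criteria of [1] for Newton's method under $w$-regular and center-$w_0$-regular smoothness restrict the first step to length at most $w_0^{-1}(1)$. We ask how far this can be relaxed on a given real Banach space. We consider operators defined on the whole space, the parameter value $\underline h=0$, and moduli $w_0\le w$ with $w_0(\infty)>1$. If the space has an equivalent 2-uniformly smooth norm, examples show that some restriction is always necessary. On every other space none is needed when $w_0(\infty)\le 7/6$, whatever $w$ is.

For $w=w_0$ we find the exact limit. The restriction can be dropped if and only if $w(\infty)$ is at most $5/4$ on $c_0$ and $\ell^\infty$, $9/7$ on $C[0,1]$, and $3/2$ on $\ell^q$, $1\le q<2$. On these sequence spaces we settle all pairs $w_0\le w$. The convergence theorem also has a semilocal form on balls.

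**MSC 2020.** 65J15, 47J25, 46B20, 46G05.

**Keywords.** Newton's method, regularly smooth operator, center condition, convergence domain, bump function, smooth renorming.

## 1. INTRODUCTION

Consider the equation

$$F(x)=0, \tag{1}$$

in which $F$ maps an open convex subset $D$ of a real Banach space $X\neq\{0\}$ into a Banach space and has a Fréchet derivative. Integral equations and infinite systems take this form, often with $X=C[0,1]$ or a sequence space.

A semilocal theorem for Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\quad(n\ge0) \tag{2}$$

guarantees convergence when $F'$ obeys a continuity condition and a bound $a$ on the first step is small enough. The admissible values of $a$ form its convergence domain. After translating and multiplying by $F'(x_0)^{-1}$, we assume that $x_0=0$ and $F'(0)=I$.

Galperin and Waksman introduced $w$-regular smoothness in [9] and added a parameter $\underline h$ in [10]. We use the original notion, $\underline h=0$. For strictly increasing $w$ it gives convergence when

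$$a<\int_0^{w^{-1}(1)}w(t)\,dt; \tag{3}$$

see also [8], [13]. Argyros [1] combined it with a center modulus $w_0\le w$. His conditions (17) and (33) imply $a\le w_0^{-1}(1)$. A later refinement using restricted domains appears in [2].

These theorems treat all Banach spaces alike, so they cannot exceed what is true on the real line. There (3) is sharp: if $F(0)=-a$ and $F'(t)=\min\{1,w((w^{-1}(1)-t)^+)\}$, then $F$ has no zero once $a$ exceeds the integral.

Here the space is fixed, and $a_X(w,w_0)$ denotes the best bound on the first step for operators defined on all of $X$. Its size depends on whether $X$ is *2-smoothable*, that is, has an equivalent norm whose derivative is Lipschitz on its unit sphere. For $w=w_0$ with $w(\infty)>1$ we prove the following.

| Space | $a_X(w,w)=\infty$ | $a_X(t^p,t^p)$ as $p\to0$ |
|---|---|---|
| 2-smoothable | never | bounded |
| $c_0$, $\ell^\infty$ | iff $w(\infty)\le5/4$ | $(5/4+o(1))^{1/p}$ |
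| $C[0,1]$ | iff $w(\infty)\le9/7$ | $(9/7+o(1))^{1/p}$ |
| $\ell^q$, $1\le q<2$ | iff $w(\infty)\le3/2$ | $(3/2+o(1))^{1/p}$ |

For $w(t)=t^p$, condition (3) reads $a<1/(1+p)$. On a 2-smoothable space this can therefore be improved by at most a constant factor. On every other space we improve it by a factor exponential in $1/p$.

The proof rests on a maximum principle for spaces without smooth bump functions, an idea of Bonic and Frampton [4]. It provides long segments along which chosen entries of $F'$ hardly change. Comparing $F$ on parallel segments then transfers information from $x_0$ to other points. Lemma 3 adapts Kurzweil's device of many small coordinate steps [12]. Examples 12 and 13 replace bump functions by bounded superposition operators, as Belitskii and Rayskin do in [3].

## 2. SEMILOCAL CONVERGENCE ANALYSIS

Let $w_0\le w$ be continuous, non-decreasing, concave functions on $[0,\infty)$ that vanish at zero, with $w_0(\infty)>1$. Set $w^{-1}(s)=\inf\{t\ge0:w(t)\ge s\}$, $k=w^{-1}(1)$ and $k_0=w_0^{-1}(1)$. Open and closed balls are written $U$ and $\overline U$, and $U(0,\infty)=X$.

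**Definition 1.** Let $0\in D$, and let $F:D\to X$ be Fréchet-differentiable with $F'(0)=I$. Put

$$h_F(x,y)=\min\{\|F'(x)\|,\|F'(y)\|\},\qquad S_F(x,y)=h_F(x,y)+\|F'(x)-F'(y)\|.$$

We write $F\in\mathcal R(D)$ if, for all $x,y\in D$ and with all terms finite,

$$w^{-1}(S_F(x,y))-w^{-1}(h_F(x,y))\le\|x-y\|, \tag{4}$$

$$w_0^{-1}(S_F(x,0))-w_0^{-1}(h_F(x,0))\le\|x\|. \tag{5}$$

The number $a_X(w,w_0)$ is the supremum of those $a$ for which (2) is well defined and converges to a zero of $F$ whenever $F\in\mathcal R(X)$ and $\|F(0)\|\le a$.

Condition (4) is $w$-regular smoothness. Condition (5) is the center condition as used in formula (26) of [1]; formula (7) there omits one subscript.

Let $t=\|x-y\|$, $0\le\lambda\le\min\{1,h_F(x,y)\}$ and $m=w^{-1}(\lambda)$. Increments of a concave function decrease, so (4) gives

$$\|F'(x)-F'(y)\|\le w(m+t)-w(m)\le\min\{w(t),\ w(k+t)-\lambda,\ \lambda t/m\}, \tag{6}$$

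with the last term omitted if $\lambda=0$. Similarly, for $0\le\lambda\le\min\{1,\|F'(x)\|\}$,

$$\|I-F'(x)\|\le w_0(k_0+\|x\|)-\lambda,\qquad \|F'(x)\|\le w_0(k_0+\|x\|). \tag{7}$$

We use the following theorem ([7], [5, Chapter V]): *a Banach space that carries a nonzero real function with bounded support and Lipschitz derivative is 2-smoothable.* Finite-dimensional spaces, Hilbert spaces and $L^q$, $2\le q<\infty$, are 2-smoothable. Spaces containing $c_0$ or $\ell^q$, $1\le q<2$, are not [5]. The theorem has this consequence.

**(P)** *Let $b\ge0$ have a Lipschitz derivative on $U(0,\rho')$, with $b(0)=1$, in a space that is not 2-smoothable. If $0<\rho<\rho'$, then $b(z)\ne0$ for some $z$ with $\|z\|=\rho$.*

Indeed, otherwise $b$ vanishes on that sphere, and so does $b'$, since $b\ge0$. Replacing $b$ by zero outside the sphere contradicts the theorem.

An *entry* is a functional $\phi(T)=\psi(Tv)$ on operators, where $v\in X$ and $\psi\in X^*$ have norm one. Thus $\|T\|=\sup_\phi\phi(T)$.

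**Lemma 2.** *Let $F\in\mathcal R(U(0,R))$ and $\rho,\eta>0$. Let $y_i$ be finitely many points with $F'(y_i)\neq0$ and $\|y_i\|+\rho<R$, and let $\Phi$ be a finite set of entries. Then there are $\lambda>0$, $\rho'>\rho$ and $b:U(0,\rho')\to[0,1]$, with Lipschitz derivative and $b(0)=1$, such that*

$$|\phi(F'(y_i+tz)-F'(y_i))|\le\eta,\qquad\|F'(y_i+tz)\|\ge\lambda \tag{8}$$

*for all $z\in\operatorname{supp}b$, $t\in[0,1]$, $\phi\in\Phi$ and all $i$.*

*Proof.* Enlarge $\Phi$ and reduce $\eta$ so that $\eta\le1$ and each $F'(y_i)$ has an entry in $\Phi$ of value at least $2\eta$. Choose $\rho'>\rho$ and an integer $n$ such that $\tau=\rho'/n$ satisfies $w(\tau)\le\eta/6$ and $\|y_i\|+\rho'+2\tau<R$.

For $\phi(T)=\psi(Tv)$ put $\phi_\tau(x)=\psi(F(x+\tau v)-F(x))/\tau$. By (6),

$$|\phi_\tau(x)-\phi(F'(x))|\le w(\tau),\qquad\|\phi_\tau'(x)\|\le w(\tau)/\tau.$$

Take a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-\eta/6,\eta/6]$ with $\chi(0)=1$, and define

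$$b(z)=\prod_{i}\prod_{\phi\in\Phi}\prod_{j=1}^n\chi\big(\phi_\tau(y_i+jz/n)-\phi_\tau(y_i)\big).$$

If $z\in\operatorname{supp}b$ and $x\in\overline U(y_i+jz/n,2\tau)$, then

$$|\phi(F'(x)-F'(y_i))|\le\eta/6+2w(\tau)+w(2\tau)\le\eta\qquad(\phi\in\Phi).$$

Hence $\|F'(x)\|\ge\eta$, and (8) holds with $\lambda=\eta$.

By (6), $F'$ has Lipschitz constant $\eta/w^{-1}(\eta)$ on these balls. Near $z$, all factors of $b$ therefore have bounded Lipschitz derivatives, with constants independent of $z$. Off its support $b$ vanishes locally. So $b'$ is locally Lipschitz with one constant on a convex set, and is thus Lipschitz. □

**Lemma 3.** *Let $1\le q<2$, and let $H:U(0,\rho)\subset\ell^q\to\ell^q$ have an $L$-Lipschitz derivative. If every diagonal element of $H'(0)$ is at least $\gamma$, then $\sup\|H\|\ge\gamma\rho$.*

*Proof.* Fix $0<s<\rho$ and $0<\tau<\rho-s$. Take $n$ so large that $\delta=sn^{-1/q}\le\tau$. Let $z=\delta\sum_{i=1}^n\theta_ie_i$ with independent uniform signs $\theta_i$, and put

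$$g_i(t)=\mathbb E\,H_i(z-\delta\theta_ie_i+te_i),\qquad|t|\le\tau.$$

Averaging over one sign at a time cancels the linear terms in Taylor's formula. Hence $|g_i(t)-H_i(te_i)|\le Ln\delta^2/2$. This difference has a $2L$-Lipschitz derivative, and comparing its values at $0$ and $\tau$ gives $g_i'(0)\ge\gamma-Ln\delta^2/\tau-L\tau$. Therefore

$$\mathbb E\,\theta_iH_i(z)=\tfrac12\big(g_i(\delta)-g_i(-\delta)\big)\ge\delta\big(\gamma-Ln\delta^2/\tau-L\tau-L\delta\big).$$

Since $\sum_{i\le n}\theta_iH_i(z)\le n^{1-1/q}\|H(z)\|$, we obtain

$$\sup\|H\|\ge s\big(\gamma-Ln\delta^2/\tau-L\tau-L\delta\big).$$

Let $n\to\infty$, so that $n\delta^2\to0$. Then let $\tau\to0$ and $s\to\rho$. □

For the next two results, let $0<R\le\infty$ and $0<\varepsilon_0\le\varepsilon\le\infty$ satisfy

$$w_0(k_0+R)\le1+\varepsilon_0,\qquad w(k+R)\le1+\varepsilon. \tag{9}$$

**Proposition 4.** *Let $F\in\mathcal R(U(0,R))$, and assume (9) with $\varepsilon_0\le1/2$. Let $0<r<R/3$, $\sigma=9r/R$ and $x,y\in\overline U(0,r)$.*

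(a) *If $X$ is not 2-smoothable and $2\varepsilon_0+\sigma<1$, then*

$$\|I-F'(x)\|\le2\varepsilon_0+\sigma,\qquad\|F'(x)-F'(y)\|\le\varepsilon+\varepsilon_0+\sigma. \tag{10}$$

(b) *If $X=\ell^q$, $1\le q<2$, and $\sigma<1$, then*

$$\|I-F'(x)\|\le\varepsilon_0+\sigma,\qquad\|F'(x)-F'(y)\|\le\varepsilon+\sigma. \tag{11}$$

*Proof.* The case $R=\infty$ follows by a limit, so let $R<\infty$ and $\rho=R/3$. Then $3r=\sigma\rho$, and $\|F'\|\le3/2$ by (7).

It suffices to treat points where $F'\neq0$. The first estimate then shows that on $\overline U(0,r)$ the continuous function $\|F'\|$ is either zero or bounded away from zero. Since $F'(0)=I$, it is never zero.

(a) Put $\mu=1-\varepsilon_0-\sigma$, and let $0<3\eta<\min\{1,h_F(x,y)\}$. Let $\Phi$ contain an entry with $\phi(I)=1$, and entries that attain within $\eta$ the norms of

$$F'(x),\quad F'(y),\quad I-F'(x),\quad F'(x)-F'(y).$$

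Lemma 2 for the points $0,x,y$, together with (P), gives $z$ of norm $\rho$ satisfying (8). Then $\|F'(tz)\|\ge1-\eta$, so (7) yields $\|I-F'(tz)\|\le\varepsilon_0+\eta$ for $t\in[0,1]$. Consequently

$$\|F(x+z)-F(x)\|\ge\|F(z)-F(0)\|-3r\ge(\mu-\eta)\rho.$$

Hence $\|F'(x+u)\|\ge\mu-\eta$ for some $u=tz$.

Add to $\Phi$ an entry that attains $\|F'(x+u)\|$ within $\eta$. Repeat the argument at the points $u,x+u,y+u$, where $F'$ is still nonzero. This time compare the segments starting at $u$ and $y+u$; on the first of them $\|F'\|\ge1-2\eta$. We obtain $u'$, with $\|u'\|\le2\rho$, such that

$$\|F'(y+u')\|\ge\mu-2\eta,\qquad\|F'(x+u')\|\ge\mu-3\eta.$$

By (6) and (7), the estimates (10) hold at $x+u'$ and $y+u'$ up to $3\eta$. The original entries of $F'(x+u')$ and $F'(y+u')$ differ from those of $F'(x)$ and $F'(y)$ by at most $2\eta$ each. So (10) holds at $x,y$ up to $8\eta$. Let $\eta\to0$.

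(b) Take $b$ from Lemma 2 for the points $0,x$, and set

$$H(z)=b(z)\,[F(z)-F(0)-F(x+z)+F(x)],\qquad\|z\|<\rho.$$

Near each point of $\operatorname{supp}b$, both $\|F'(z)\|$ and $\|F'(x+z)\|$ exceed $\lambda/2$. By (6), $H'$ is locally Lipschitz with one constant, and hence Lipschitz. Also $\|H\|\le3r$ and $H'(0)=I-F'(x)$.

Lemma 3 gives $(1-\|F'(x)\|)\rho\le3r$, that is, $\|F'(x)\|\ge1-\sigma$. The same holds at $y$, so (6) and (7) give (11). □

The convergence criterion uses a quantity $K=K(\varepsilon_0,\varepsilon)$, which may be any of the following that applies to $X$:

$$\begin{aligned}
K_1&=\min\{3\varepsilon_0+\varepsilon,\ 6\varepsilon_0\} &&\text{if $X$ is not 2-smoothable},\\
K_2&=\min\{3\varepsilon_0+\varepsilon,\ 5\varepsilon_0\} &&\text{if $X=c_0$ or $\ell^\infty$},\\
K_3&=\min\{\varepsilon_0+\varepsilon,\ 3\varepsilon_0\} &&\text{if $X=\ell^q$, $1\le q<2$},\\
K_4&=\tfrac72\varepsilon &&\text{if $X=C[0,1]$}.
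\end{aligned} \tag{12}$$

**Theorem 5.** *Let $X$ and $K$ be as in (12), let $F\in\mathcal R(U(0,R))$, and let $\|F(0)\|\le a$ with $a>0$. Assume (9) and*

$$K+162\,a/R\le1. \tag{13}$$

*Then the iterates (2) exist, lie in $\overline U(0,6a)$, and converge to a solution $x^*\in\overline U(0,3a)$ of (1). Moreover, for some $\kappa<1$ and all $n\ge0$,*

$$\|x_{n+1}-x^*\|\le\min\Big\{\kappa\|x_n-x^*\|,\ \frac{\|x_n-x^*\|^2}{2w^{-1}(1/3)}\Big\}. \tag{14}$$

*There is no other solution in $\overline U(0,6a)$.*

*Proof.* If $K=K_4$, increase $\varepsilon_0$ to $\varepsilon$. Apply Proposition 4 with $r=6a$, so that (13) reads $K+3\sigma\le1$. On $\overline U(0,6a)$ we get $\|I-F'\|\le\alpha$, where $\alpha=\varepsilon_0+\sigma$ for $K_3$ and $\alpha=2\varepsilon_0+\sigma$ otherwise.

In all cases $\alpha\le2/3$. Thus $I-F$ is a contraction on $\overline U(0,6a)$ and maps $\overline U(0,3a)$ into itself. This gives the existence and uniqueness of $x^*$. On $\overline U(0,6a)$ we also have $\|F'(x)^{-1}\|\le3$, and by (6) $F'$ has Lipschitz constant $L=1/(3w^{-1}(1/3))$.

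Suppose inductively that $v=x^*-x_n$ has norm at most $3a$. Put $A=F'(x_n)$ and $g=x_{n+1}-x^*$. Let $\beta$ be the supremum of $\|F'(x)-F'(y)\|$ on $\overline U(0,6a)$. Then

$$Ag=F(x_n+v)-F(x_n)-Av,\qquad\|g\|\le\|A^{-1}\|\,\|v\|\int_0^1\min\{\beta,Lt\|v\|\}\,dt. \tag{15}$$

This proves the quadratic bound in (14). It also proves the linear bound, with factor $\int_0^1\min\{1,9aLt\}\,dt<1$, whenever

$$\|I-A\|+\beta\le1. \tag{16}$$

*Cases $K_1$ and $K_3$.* Here (16) follows from (10) or (11), together with $\beta\le2\alpha$.

*Case $K_2$.* On $c_0$ and $\ell^\infty$, the norm of a row of an operator is the absolute value of its diagonal element plus the norm of the rest of the row. Hence $\max_\pm\|I\pm T\|=1+\|T\|$ (compare [6]). By (7),

$$\|I+F'(x)-F'(y)\|\le\|F'(x)\|+\|I-F'(y)\|\le1+\varepsilon_0+\alpha.$$

Interchanging $x$ and $y$, we conclude that $\beta\le3\varepsilon_0+\sigma$. With (10), this gives (16).

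*Case $K_4$.* Now $\beta\le\alpha=2\varepsilon+\sigma$, so (16) holds if $\|I-A\|\le\varepsilon$. Suppose instead that $\|I-A\|>\varepsilon+2\eta$ for some small $\eta>0$. By (7), every value $T$ of $F'$ satisfies

$$\|I-T\|\le\varepsilon\qquad\text{or}\qquad\|T\|+\|I-T\|\le1+\varepsilon. \tag{17}$$

Let $V\subset[0,1]$ be a nonempty open interval on which $|g|\ge\|g\|-\eta$. The space $Z$ of continuous functions vanishing off $V$ contains $c_0$. Apply Lemma 2 at $x_n$, with $\rho=6a$ and entries that attain $\|A\|$ and $\|I-A\|$ within $\eta$. Then apply (P) to $u\mapsto b(u^2v)$ on $Z$. We get $u\in Z$ of norm one such that $z=u^2v$ satisfies (8). Fix $s\in V$ with $u(s)^2=1$.

For $t\in[0,1]$ put $B=F'(x_n+tz)$ and $T=F'(x_n+z+t(v-z))$. Both arguments lie within $\|v\|$ of $x^*$. By (15),

$$(Ag)(s)=\int_0^1J(t)\,dt,\qquad J(t)=[Bz+T(v-z)-Av](s). \tag{18}$$

For an operator $E$ write $(Ey)(s)=d_Ey(s)+\int y\,d\nu_E$, where the measure $\nu_E$ has no mass at $s$. With $m_E=\|\nu_E\|$ we have

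$$1-\|I-E\|\le d_E-m_E\le d_E+m_E\le\|E\|. \tag{19}$$

By (8), $\|B\|\ge\|A\|-2\eta$ and $\|I-B\|\ge\|I-A\|-2\eta>\varepsilon$. So $A$ and $B$ satisfy the second alternative in (17). Both $\|B\|+\|I-A\|$ and $\|A\|+\|I-B\|$ are therefore at most $1+\varepsilon+2\eta$. From (19) we obtain

$$|d_B-d_A|+m_B+m_A\le\varepsilon+2\eta,\qquad m_A\le\varepsilon/2,\qquad d_A\le1. \tag{20}$$

Write $\gamma=d_A-m_A=1-\alpha+\xi$, where $\xi\ge0$ by (19). We claim that

$$M:=\tfrac12\big(\|\nu_T-\nu_A\|+m_T+m_A\big)\le m_A+\tfrac12(\varepsilon+\xi). \tag{21}$$

Under the second alternative in (17), $m_T\le\varepsilon/2$ and $M\le m_T+m_A$. Under the first, $d_T-m_T\ge1-\varepsilon$, and we combine this with $\|\nu_T-\nu_A\|\le\alpha-d_T+d_A$. Either way (21) follows.

Since $z(s)=v(s)$,

$$J(t)=(d_B-d_A)v(s)+\int z\,d\nu_B+\int v\,d\big[\tfrac12(\nu_T-\nu_A)+(\tfrac12-u^2)\nu_T-\tfrac12\nu_A\big].$$

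By (20) and (21), $|J(t)|\le(\frac32\varepsilon+\frac12\xi+2\eta)\|v\|$. Also $J(t)=[(B-A)z+(T-A)(v-z)](s)$ and $\|\nu_T-\nu_A\|\le M$. This gives the second bound $|J(t)|\le(3aLt+\varepsilon+\frac12\xi)\|v\|$.

Condition (13) implies $\gamma\ge\frac32\varepsilon+\xi$. With $c=\int_0^1(\varepsilon/2-3aLt)^+dt>0$, the two bounds and (18) yield

$$\gamma\|g\|-\eta\le|(Ag)(s)|\le(\gamma-c+2\eta)\|v\|.$$

As $1/3\le\gamma\le1$, letting $\eta\to0$ gives $\|g\|\le(1-c)\|v\|$. The constant $c$ does not depend on $n$, so the induction and (14) are established. □

**Remark 6.** Let $X=\ell^q$, $1\le q<2$, let $F\in\mathcal R(X)$, and suppose $w_0(t)=o(t)$ at infinity. Without using (9), the proof of Proposition 4(b) gives $\|F'(x)\|\ge1-6\|x\|w_0(k_0+R)/R$ for large $R$, wherever $F'(x)\ne0$. Hence $\|F'\|\ge1$ everywhere.

For $w=w_0=t^p$ with $0<p<1$, estimate (6) then shows that $F'$ is $p$-Lipschitz. The Newton–Kantorovich theorem [11] gives $a_X(t^p,t^p)\ge1/(2p)$. This exceeds the bound (3) for every such $p$.

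## 3. SHARPNESS AND EXAMPLES

**Theorem 7.** *Evaluate the quantities (12) at $(w_0(\infty)-1,\ w(\infty)-1)$.*

(a) *If $X$ is 2-smoothable, or if $w_0(\infty)>3/2$, then $a_X(w,w_0)<\infty$.*

(b) *If $X$ is not 2-smoothable and $K_1\le1$, then $a_X(w,w_0)=\infty$. This holds in particular if $w(\infty)\le5/4$ or $w_0(\infty)\le7/6$.*

(c) *On $c_0$ and $\ell^\infty$, $a_X(w,w_0)=\infty$ if and only if $K_2\le1$.*

(d) *On $\ell^q$, $1\le q<2$, $a_X(w,w_0)=\infty$ if and only if $K_3\le1$.*

(e) *On $C[0,1]$, $a_X(w,w)=\infty$ if and only if $w(\infty)\le9/7$.*

**Theorem 8.** *Put $a_X(p)=a_X(t^p,t^p)$ for $0<p\le1$. If $X$ is 2-smoothable, then $\sup_pa_X(p)<\infty$. Otherwise*

$$\tfrac54\le\liminf_{p\to0}a_X(p)^p\le\limsup_{p\to0}a_X(p)^p\le\tfrac32.$$

*The limit exists and equals $5/4$ on $c_0$ and $\ell^\infty$, $9/7$ on $C[0,1]$, and $3/2$ on $\ell^q$, $1\le q<2$.*

From now on $0<\varepsilon_0\le\varepsilon<\infty$ are free parameters. Call $G:X\to X$ a *cycling operator of type $(\varepsilon_0,\varepsilon)$* if $G'$ is Lipschitz, $G'(0)=I$, its Newton iterates from $0$ satisfy $x_3=x_1\ne x_2$, and

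$$\sup_xS_G(x,0)<1+\varepsilon_0,\qquad\sup_{x,y}S_G(x,y)<1+\varepsilon. \tag{22}$$

**Lemma 9.** *Suppose such a $G$ exists on $X$. There is a constant $C$, independent of the moduli, such that whenever $w_0(\infty)>1+\varepsilon_0$ and $w(\infty)>1+\varepsilon$,*

$$a_X(w,w_0)\le C\max\{w_0^{-1}(1+\varepsilon_0),\ w^{-1}(1+\varepsilon)\}. \tag{23}$$

*Proof.* Let $L$ be a Lipschitz constant of $G'$, let $\eta$ be the smaller gap in (22), and let $m$ be the maximum in (23). By convexity, $w^{-1}$ has slope at most $m/\eta$ on $[0,1+\varepsilon-\eta]$. The same holds for $w_0^{-1}$ on $[0,1+\varepsilon_0-\eta]$. Hence $F(x)=sG(x/s)$ with $s=Lm/\eta$ satisfies (4) and (5). Its Newton iterates cycle, and $\|F(0)\|=s\|G(0)\|$. □

*Proof of Theorems 7 and 8.* Examples 10–13 below give cycling operators in these cases:

- on 2-smoothable spaces, for every type;
- on any space, when $\varepsilon_0>1/2$;
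- on $\ell^q$, $1\le q<2$, when $K_3>1$;
- on $c_0$ and $\ell^\infty$, when $K_2>1$;
- on $C[0,1]$, when $\varepsilon_0>2/7$.

All these inequalities are strict, so Lemma 9 gives every finiteness assertion of Theorem 7. The remaining assertions are Theorem 5 with $R=\infty$.

For Theorem 8 take $\varepsilon_0=\varepsilon$. If $K<1$, Theorem 5 with $R=(1+\varepsilon)^{1/p}-1$ gives $a_X(p)\ge(1-K)R/162$. If a cycling operator of type $(\varepsilon,\varepsilon)$ exists, (23) gives $a_X(p)\le C(1+\varepsilon)^{1/p}$. Let $p\to0$, and then let $\varepsilon$ tend to $1/4$, $2/7$ or $1/2$, as appropriate. The uniform bound on 2-smoothable spaces is Example 14. □

It remains to construct the examples.

**Example 10.** Let $X$ be 2-smoothable, with a corresponding norm $|\cdot|$ such that $\|x\|\le|x|\le M\|x\|$. Let $\delta>0$. Because $\int^\infty dt/t$ diverges, there is a smooth compactly supported $\chi:[0,\infty)\to[0,1]$, equal to $1$ near $0$, with $|t\chi'(t)|\le\delta$. The map $B(x)=\chi(|x|)x$ has a Lipschitz derivative, and $\|B'(x)-\chi(|x|)I\|\le M\delta$.

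Choose $u$ so large that the three terms in brackets below have disjoint supports, and put

$$G(x)=\tfrac23x-u+\tfrac13\,[B(x)-B(x-u)-B(x-2u)].$$

At $0,u,2u$, the values of $G$ are $-u,-u/3,u/3$, and those of $G'$ are $I,I/3,I/3$. The iterates are therefore $0,u,2u,u,\dots$

Each $G'(x)$ lies within $M\delta/3$ of some $cI$ with $c\in[1/3,1]$. So $S_G\le1+M\delta$, and a small $\delta$ gives any prescribed type.

**Example 11.** Let $0<\gamma_-<1\le\gamma_+$ and $2\gamma_-<\gamma_+$. Put $t_*=2+(1-\gamma_-)/(2\gamma_-)$. Choose $f:\mathbb R\to\mathbb R$ with $f(0)=-2$ and a continuous piecewise linear derivative with values in $[\gamma_-,\gamma_+]$, such that:

- $f'=1$ on $(-\infty,1]$, and $f'$ is linear on $[1,2]$;
- $f'=\gamma_-$ at $2$ and on $[t_*,\infty)$;
- $f'$ has mean $2\gamma_-$ on $[2,t_*]$.

Then $f(t_*)=-f(2)=\gamma_-(t_*-2)$, so the iterates for $f$ are $0,2,t_*,2,\dots$

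Take $\psi\in X^*$ and $v\in X$ with $\psi(v)=\|\psi\|=\|v\|=1$. The operator

$$G(x)=x+\big(f(\psi(x))-\psi(x)\big)v$$

has invertible derivatives and reproduces this cycle on $\mathbb Rv$.

Suppose $\varepsilon_0>1/2$. Take $1/2<d<\min\{1,\varepsilon_0\}$, $\gamma_-=1-d$ and $\gamma_+=1$. The derivatives are $I-cP$ with $\|P\|=1$ and $0\le c\le d$. For two values $c\le c'$ we have $S_G\le(1+c)+(c'-c)\le1+d$. Thus (22) holds on any space.

Suppose $\varepsilon_0\le1/2$. For $\theta<1$ close to $1$, put

$$d=\theta\varepsilon_0,\qquad d'=\theta\min\{\varepsilon_0,\varepsilon-\varepsilon_0\}. \tag{24}$$

Let $X=\ell^q$ and $K_3>1$, so that $2d+d'=\theta K_3>1$. Take $\gamma_-=1-d$, $\gamma_+=1+d'$, $v=e_1$ and $\psi=e_1^*$. Then $S_G(x,0)\le1+d$. For two values $s\le t$ of $f'$ we have $S_G=\max\{1,s\}+t-s\le1+d+d'$. Again (22) holds.

**Example 12.** Let $X=c_0$ or $\ell^\infty$, and $K_2>1$. By Example 11 we may assume $\varepsilon_0\le1/2$. With (24) we have $4d+d'=\theta K_2>1$, so $f$ can be built with $\gamma_-=1-2d$ and $\gamma_+=1+d'$.

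Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. For $x=(\xi_i)$ put

$$G(x)_1=f(\xi_1),\qquad G(x)_i=(1-d)\xi_i+d\,\chi(\xi_1)\,\delta\arctan(\xi_i/\delta)\quad(i\ge2).$$

Then $G'$ is Lipschitz and $G'(0)=I$. On the first coordinate axis $G'$ is diagonal and invertible, and the iterates follow the cycle of $f$.

Uniformly up to $O(\delta)$, $G'(x)$ is a diagonal operator $M=(m_i)$ with $m_1\in[1-2d,1+d']$ and $m_i\in[1-d,1]$ for $i\ge2$. If $m_1\ne1$, then $m_i=1-d$ for all $i\ge2$.

So either $\|I-M\|\le d$, or $\|M\|=1-d$ and $\|I-M\|\le2d$. Hence $S_G(x,0)\le1+d+O(\delta)$.

Also $\|M\|-m_1\le d$, and $\|M\|-m_i\le d+d'$ for $i\ge2$. For two such operators it follows that $\|M\|+m_i'-m_i\le1+d+d'$ for every $i$. By symmetry, $S_G\le1+d+d'+O(\delta)$. A small $\delta$ gives (22).

**Example 13.** Let $X=C[0,1]$ and $2/7<d<\min\{\varepsilon_0,1/3\}$. Put $t_0=0$, take $t_1$ large, and set $t_2=t_1+dt_1/(1-2d)$. Since $0<1-3d<d/2$, there is a smooth $g:\mathbb R\to\mathbb R$ with

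$$g(0)=-t_1,\quad0\le g'\le d/2,\quad\operatorname{supp}g'\subset[t_1+1,t_2-1],\quad\int g'=(1-3d)(t_2-t_1).$$

With $\chi$ as in Example 12, $\theta_0=1$ and $\theta_1=\theta_2=-1$, define

$$G(x)(s)=(1-d)x(s)+g(x(0))+d\sum_{j=0}^2\theta_j\,\chi(x(0)-t_j)\,\delta\arctan\frac{x(s)-t_j}{\delta}.$$

Its derivative is Lipschitz. At the constant functions $0,t_1,t_2$, the values of $G$ are $-t_1,-dt_1,dt_1$, and those of $G'$ are $I,(1-2d)I,(1-2d)I$. The iterates are $0,t_1,t_2,t_1,\dots$

Uniformly up to $O(\delta)$, $G'(x)=(1-d)I+E$, where $E$ is of one of three kinds:

1. $\|E\|\le d/2$;
2. $E$ multiplies by a function with values in $[-d,0]$;
3. $E$ multiplies by a function with values in $[0,d]$.

Consider two such derivatives, ignoring the $O(\delta)$ term. If one is of the first kind, then $S_G\le(1-d/2)+3d/2$. If one is of the second kind, then $S_G\le(1-d)+2d$. If both are of the third kind, then $S_G\le1+d$. Thus $S_G\le1+d+O(\delta)$, and (22) holds for small $\delta$.

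**Example 14.** Let $X$ and $|\cdot|$ be as in Example 10, let $|u|=3$, and let $0<p\le1$. Fix a smooth non-decreasing $\varphi$ with $\varphi(t)=t$ on $[0,1/2]$ and $\varphi=1$ on $[2,\infty)$. Fix a smooth $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put

$$N(x)=\varphi(|x|),\qquad Q(x)=N(x)^px+p\,\chi(|x|)u.$$

The derivative of $|\cdot|$ is bounded and has local Lipschitz constant $O(1/|x|)$. Also $N(x)\ge|x|/4$ for $|x|\le2$. Differentiation therefore gives a constant $C$, independent of $p$, such that:

- $N$ is $C$-Lipschitz;
- $\|Q'(x)-N(x)^pI\|\le CpN(x)^p$;
- $Q'$ has local Lipschitz constant at most $CpN(x)^{p-1}$ at $x\neq0$.

Fix $x,y$, and write $t=\|x-y\|$, $\nu=\max\{N(x),N(y)\}$, $S=S_Q(x,y)$ and $h=h_Q(x,y)$. Then $S\le(1+3Cp)\nu^p$, so $S^{1/p}\le e^{3C}\nu$. We claim that

$$S^{1/p}-h^{1/p}\le2Ce^{3C}t. \tag{25}$$

This is immediate if $\nu\le2Ct$. Otherwise $N\ge\nu/2$ on the segment $[x,y]$, so $S-h\le2Cp\nu^{p-1}t$. Then (25) follows from $S^{1/p}-h^{1/p}\le p^{-1}S^{1/p-1}(S-h)$.

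Put $s=2Ce^{3C}$ and $F(x)=sQ(x/s-u)$. We have $F'(0)=I$, and (25) shows that $F\in\mathcal R(X)$ for $w=w_0=t^p$. The first iterate is $x_1=su$, where $F'(x_1)=0$ and $F(x_1)=psu\ne0$. Newton's method breaks down there, so $a_X(p)\le3s$ for all $p$.

**Remark 15.** (a) The condition $w_0(\infty)\le7/6$ in Theorem 7(b) does not involve $w$, but (4) cannot be weakened to uniform continuity of $F'$. On $\ell^q$, $1<q<2$, carry out Example 10 with the usual norm. The resulting derivative is uniformly continuous and equals $I$ near $0$. For small $\delta$, the scaling of Lemma 9 then gives (5), while the iterates cycle.

(b) The constant $162$ in (13) has not been optimized. We have not determined the exact threshold on $C[0,1]$ for $w_0\ne w$, and we have not treated $\underline h>0$.
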